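# DONSKER CLASSES AND THE LIMITS OF RANDOM ENTROPY

Claude

*Autonomous unpublished manuscript*

We construct two countable, uniformly bounded classes of functions $\mathscr F$ and $\mathscr G$ that satisfy the metric entropy condition. The CLT holds for $\mathscr G$ and fails for $\mathscr F$, although the covering numbers of $\mathscr F$ are at most those of $\mathscr G$, for every lattice seminorm and every radius. Their $L^2$ entropy can be kept below any given nonincreasing function of the form $\lambda^{-2+o(1)}$. The exponent is best possible: for countable uniformly bounded classes with entropy $O(\lambda^{-p})$, $p<2$, we characterize the CLT by random covering numbers. If one uses only the covering numbers of the whole class for the empirical $l^r$ norms, the threshold is $\lambda^{-1}\exp O(\sqrt{\log(1/\lambda)})$. It is $O(1/\lambda)$ when the exponents $r$ are fixed.

*Key words and phrases.* Empirical processes, Donsker classes, random entropy, covering numbers.

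## 1. Introduction

For uniformly bounded classes, the uniform law of large numbers is equivalent to a condition on random covering numbers [Vapnik and Chervonenkis (1981)]. Giné and Zinn (1984) gave conditions of this kind for the central limit theorem (CLT), some necessary and some sufficient. For pregaussian classes of sets these conditions meet; see also Talagrand (1988). For classes of functions, Talagrand (1987) showed by two examples that they do not. He characterized the CLT instead by the existence of a decomposition of the class, with one piece small in $l^1$ and the other controlled in $l^2$.

Such decompositions are now known to give two-sided bounds at each sample size [Bednorz and Latała (2014), Bednorz and Martynek (2022), Talagrand (2021), Chapter 6]. Neither these results nor the two examples say whether a better condition on covering numbers could replace the decomposition. One might use other norms, weights that depend on the sample, or many norms at once.

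We show that no such condition exists in general. It is classical that entropy does not characterize the continuity of Gaussian processes [see Dudley (1973)], but that is not the obstruction here, since our classes satisfy the entropy condition. We also find how small the $L^2$ entropy of a bounded class must be for covering numbers to decide the CLT. There are three thresholds, according to the norms allowed. For each we prove a necessary and sufficient condition on one side and give an example on the other.

## 2. Notation and results

We refer to Talagrand (1987) as T. Let $(X_i)$ be i.i.d. with law $P$ on $S$, and let $(\varepsilon_i)$ be an independent sequence of random signs. A *bounded class* is a countable class of measurable functions with $|f|\le 1$. We write $\|f\|$ for the $L^2(P)$ norm, and
$$\mathscr F_\delta=\{f-g;\ f,g\in\mathscr F,\ \|f-g\|\le\delta\},\qquad M_{n,r}(f)=\Big(\frac1n\sum_{i\le n}|f(X_i)|^r\Big)^{1/r},$$
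with the usual meaning for $r=\infty$. The unit ball of $M_{n,r}$ is $B_{n,r}$.

Let $N(\mathscr F,B)$ be the least number of translates of a set $B$ that cover $\mathscr F$. When $B$ is the closed ball of radius $\lambda$ for a seminorm $\nu$, we write $N(\lambda,\mathscr F,\nu)$. The centers are arbitrary; requiring them to lie in $\mathscr F$ costs at most a factor 2 in the radius. Set
$$N_{n,r}(\lambda,\mathscr F)=N(\lambda,\mathscr F,M_{n,r}),\qquad H(\lambda,\mathscr F)=\log N(\lambda,\mathscr F,\|\cdot\|).$$
The entropy condition is $\int_0^1H(\lambda,\mathscr F)^{1/2}d\lambda<\infty$.

A *lattice seminorm* is a seminorm $\nu$ on the bounded measurable functions such that $\nu(f)\le\nu(g)$ whenever $|f|\le|g|$. Examples are the $L^r(Q)$ and Orlicz norms for any probability $Q$, random or not, and the gauges of the sets $\alpha B_{n,1}+\lambda B_{n,2}$. The letter $K$ denotes a universal constant, which may change at each occurrence.

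Our starting point is the following pair of results.

**THEOREM A** [Giné and Zinn (1984); see T, Theorems A and C]. *Every bounded Donsker class satisfies*
$$\lim_{\delta\to0}\limsup_n E\Big(1\wedge\sup_\lambda\lambda^2\log N_{n,2}(\lambda,\mathscr F_\delta)\Big)=0.\tag{1}$$
*A bounded pregaussian class is a Donsker class if, for each $\varepsilon>0$, the integral $\int_0^{n^{-1/4}}(\log N_{n,2}(\lambda,\mathscr F_{\varepsilon n^{-1/4}}))^{1/2}d\lambda$ tends to zero in probability.*

**THEOREM B** (T, Theorem 12). *For bounded classes, (1) and the entropy condition together do not imply the Donsker property.*

Our main example treats all covering numbers at once.

**THEOREM 1.** *Let $h\ge0$ be nonincreasing on $(0,\infty)$, with $\log h(\lambda)/\log(1/\lambda)\to2$ as $\lambda\to0$. On some countable probability space there are bounded classes $\mathscr F,\mathscr G$ with the following properties.*

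(i) *$H(\lambda,\mathscr F)\le h(\lambda)$ and $H(\lambda,\mathscr G)\le h(\lambda)$ for all $\lambda$.*

(ii) *$\mathscr G$ is a Donsker class and $\mathscr F$ is not.*

(iii) *For every lattice seminorm $\nu$ and all $\lambda,\delta>0$,*
$$N(\lambda,\mathscr F,\nu)\le N(\lambda,\mathscr G,\nu),\qquad N(\lambda,\mathscr F_\delta,\nu)\le N(\lambda,\mathscr G_{K\delta},\nu).$$

If $h(\lambda)=\lambda^{-2}\exp(-\sqrt{\log(1/\lambda)})$ for small $\lambda$, both classes satisfy the entropy condition. Property (iii) is deterministic, so it holds on every sample.

Consider any condition on these covering numbers that is preserved when they decrease and is unaffected by replacing $\delta$ by $K\delta$. If the condition is necessary for the CLT, then $\mathscr G$ satisfies it. So does $\mathscr F$, and the condition is not sufficient. Theorem B is the case of condition (1). Note also that $\mathscr F\cup\mathscr G$ fails the CLT, while its entropy is within $\log2$ of that of $\mathscr G$ for every $\nu$ and $\lambda$.

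Any saving of a power of $\lambda$ in (i) changes the answer.

**THEOREM 2.** *Let $\mathscr F$ be a bounded class and $0<p<2$. The following are equivalent.*

(I) *$\mathscr F$ is a Donsker class and $H(\lambda,\mathscr F)=O(\lambda^{-p})$.*

(II) *There is a constant $C$ such that for each $\alpha>0$, with probability tending to one,*
$$\forall\lambda\in(0,1],\qquad\log N(\mathscr F,\ \alpha n^{-1/2}B_{n,1}+\lambda B_{n,2})\le C\lambda^{-p}.$$

The implication (I) ⇒ (II) is essentially contained in the proof of Theorem 2 of T. The new point is the converse. In T a single $l^1$ perturbation must serve all the scales $\lambda$, whereas in (II) it may change with $\lambda$.

For smaller classes the norms $M_{n,r}$ are enough.

**THEOREM 3.** *Let $\mathscr F$ be a bounded class.*

(a) *Suppose $H(\lambda,\mathscr F)=O(1/\lambda)$. Then $\mathscr F$ is a Donsker class if and only if, for each $\alpha>0$,*
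$$\log N_{n,2}(\alpha n^{-1/4},\mathscr F)=o_P(\sqrt n),\qquad\log N_{n,1}(\alpha n^{-1/2},\mathscr F)=O_P(\sqrt n).$$

(b) *Suppose $H(\lambda,\mathscr F)=O(\lambda^{-1}e^{b\sqrt{\log(1/\lambda)}})$, where $b>0$. For large $n$ define $r=r_n$ by $1/r=1-4b/\sqrt{\log n}$. Then $\mathscr F$ is a Donsker class if and only if, for each $\alpha>0$,*
$$\log N_{n,r}(\alpha n^{-1/(2r)},\mathscr F)=o_P(\sqrt n),\qquad\log N_{n,1}(\alpha n^{-1/2},\mathscr F)=o_P\big(\sqrt n\,e^{b\sqrt{\log n}}\big).$$

Both entropy hypotheses are sharp.

**THEOREM 4.** *Let $\varphi:(0,1]\to[1,\infty)$ be nonincreasing and unbounded.*

(a) *There are bounded classes $\mathscr F,\mathscr G$, with $L^2$ entropy $O(\varphi(\lambda)/\lambda)$, such that $\mathscr G$ is a Donsker class, $\mathscr F$ is not, and the following holds. For each $r_0>1$, with probability tending to one,*
$$N_{n,r}(\lambda,\mathscr F)\le N_{n,r}(\lambda,\mathscr G)\tag{2}$$
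*for all $\lambda>0$ and all $r\in\{1\}\cup[r_0,\infty]$.*

(b) *If $\log\varphi(\lambda)/\sqrt{\log(1/\lambda)}\to\infty$ as $\lambda\to0$, the classes can be chosen so that, with probability tending to one, (2) holds for all $\lambda>0$ and all $r\in[1,\infty]$.*

Unlike Theorem 1, Theorem 4 makes no claim about the localized classes $\mathscr F_\delta$. We prove the criteria in Section 3 and construct the examples in Section 4.

## 3. Proof of Theorems 2 and 3

Set
$$Y_n(\mathscr F)=n^{-1/2}E_\varepsilon\sup_{f\in\mathscr F}\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|,\qquad R_n(\mathscr F)=EY_n(\mathscr F).$$
We first collect some standard tools. For (a)–(c) see van der Vaart and Wellner (1996), Sections 1.5, 2.2, 2.3 and 2.10, and Ledoux and Talagrand (1991), Theorem 4.12. Part (d) comes from the self-bounding property of Rademacher averages [Boucheron, Lugosi and Massart (2013), Section 3.3].

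**LEMMA 5.** *All classes below are countable and uniformly bounded.*

(a) *If $\mathscr F$ is a Donsker class, then $R_n(\mathscr F_{\delta_n})\to0$ whenever $\delta_n\to0$. If for each $\eta>0$ we have $\mathscr F\subset\mathscr F'+\mathscr F''$, with $\mathscr F'$ finite and $\limsup_nR_n(\mathscr F'')\le\eta$, then $\mathscr F$ is a Donsker class. Multiples, finite sums and finite unions of Donsker classes are Donsker classes.*

(b) *If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then*
$$E\sup_{f\in\mathscr F}\Big|\sum_{i\le n}\big(\psi(f(X_i))-P\psi(f)\big)\Big|\le4L\sqrt n\,R_n(\mathscr F).$$

(c) *If $\operatorname{card}\mathscr F\le e^a$, $a\ge1$, then*
$$Y_n(\mathscr F)\le K\sqrt a\max M_{n,2}(f),\qquad R_n(\mathscr F)\le K\big(\sqrt a\max\|f\|+an^{-1/2}\max\|f\|_\infty\big).$$

(d) *If $|f|\le2$ for $f\in\mathscr F$, then $\operatorname{Var}Y_n(\mathscr F)\le2n^{-1/2}R_n(\mathscr F)$.*

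Part (a) of the next lemma is an easy case of Theorem 3.2 of Giné and Zinn (1984). Part (b) follows the truncation argument of T.

**LEMMA 6.** *Let $h(\lambda)$ be either $\lambda^{-p}$, $0<p<2$, or $\lambda^{-1}e^{b\sqrt{\log(1/\lambda)}}$, $b>0$. Let $\mathscr F$ be a bounded class with $H(\lambda,\mathscr F)=O(h(\lambda))$.*

(a) *If $R_n(\mathscr F_{n^{-1/4}})\to0$, then $\mathscr F$ is a Donsker class.*

(b) *If $\mathscr F$ is a Donsker class, condition* (II) *holds with $h(\lambda)$ in place of $\lambda^{-p}$.*

**PROOF.** Take $h_q=C_0h(2^{-q})\ge1$, with $C_0$ large. For $q\ge0$ there is a map $\pi_q:\mathscr F\to\mathscr F$ with at most $e^{h_q}$ values and $\|f-\pi_qf\|\le2^{-q}$. The ratios $h_{q+1}/h_q$ lie between two constants larger than 1, and $\gamma_q=2^{-q}\sqrt{h_q}$ is summable. With $\pi_{-1}=0$, put
$$\Delta_qf=\pi_qf-\pi_{q-1}f,\qquad w_q=2^{-q}\sqrt{n/h_q},\qquad\Delta'_qf=\Delta_qf\,1_{\{|\Delta_qf|\le w_q\}}.$$
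There are at most $e^{2h_q}$ functions $\Delta_qf$, each of norm at most $3\cdot2^{-q}$. Lemma 5(c) and the inequality $|\Delta_qf-\Delta'_qf|\le(\Delta_qf)^2/w_q$ give
$$R_n(\{\Delta'_qf\})\le K\gamma_q,\qquad P|\Delta_qf-\Delta'_qf|\le9\gamma_qn^{-1/2}.\tag{3}$$
Let $q_n$ be the least $q$ with $2^{-q}\le n^{-1/4}$. Since $h_{q_n}=o(\sqrt n)$, we have $w_{q_n}\to\infty$. So for large $n$, $\Delta'_q=\Delta_q$ for all $q\le q_n$.

For fixed $l$ and large $n$ it follows that
$$R_n(\{f-\pi_lf\})\le K\sum_{q>l}\gamma_q+R_n(\mathscr F_{n^{-1/4}}).$$
With Lemma 5(a), this proves (a).

For (b), let
$$u(f)=f-\sum_{q\ge0}\Delta'_qf=(f-\pi_{q_n}f)-\sum_{q>q_n}\Delta'_qf.$$
The series converge uniformly, and $u(f)=\sum_{q>q_n}(\Delta_qf-\Delta'_qf)$ a.e. By (3) and Lemma 5(b) with $\psi(t)=|t|$,
$$E\sup_f\sqrt n\,M_{n,1}(u(f))\le K\sum_{q>q_n}\gamma_q+4R_n(\mathscr F_{n^{-1/4}})\to0.$$

The variables $(\Delta'_qf(X_i)/w_q)^2$ lie in $[0,1]$, and their sum $\xi$ has mean at most $9h_q$. Thus $Ee^\xi\le e^{16h_q}$, and
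$$\Pr\{\exists f,\ M_{n,2}(\Delta'_qf)>5\cdot2^{-q}\}\le e^{(2+16-25)h_q}.$$
This bound is summable in $q$. For fixed $q$ the probability tends to zero, by the law of large numbers. Hence, with probability tending to one, we have for all $f$ and $q$
$$f\in\sum_{i\le q}\Delta'_if+\alpha n^{-1/2}B_{n,1}+5\cdot2^{-q}B_{n,2}.$$
The sum takes at most $\exp\sum_{i\le q}h_i$ values, which proves (b). □

For sufficiency we chain with a bounded number of steps, so that the $l^1$ errors do not accumulate. We use the seminorms
$$J_a(f)=\inf\{\sqrt n\,M_{n,1}(y)+\sqrt a\,M_{n,2}(z);\ f=y+z\},$$
familiar from Montgomery-Smith (1990). Note that $J_n=\sqrt n\,M_{n,1}$.

**LEMMA 7.** *Let $\mathscr F$ be as in Lemma 6, and let $s$ be a fixed integer. Suppose that for each $\alpha\in(0,1)$ and all large $n$ there are numbers $a_0,\dots,a_{s+1}\ge1$, with $a_0\le\alpha\sqrt n$ and $a_{s+1}=n$, such that*
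$$\Pr\{\log N(\alpha,\mathscr F,J_{a_{i+1}})\le a_i\ \text{ for }0\le i\le s\}\ge1/2.\tag{4}$$
*Then $\mathscr F$ is a Donsker class.*

**PROOF.** Let $\mathscr D=\mathscr F_{n^{-1/4}}$, $R=R_n(\mathscr D)$ and $d=\sup_{\mathscr D}M_{n,2}$. On the event in (4) there are maps $p_i:\mathscr D\to\mathscr D$ with at most $e^{2a_i}$ values and $J_{a_{i+1}}(f-p_if)\le4\alpha$.

For $f\in\mathscr D$ set $f_{s+1}=f$ and $f_i=p_if_{i+1}$. For $i<s$, the difference $f_{i+1}-f_i$ takes at most $e^{2a_{i+1}}$ values. Splitting each value as $y+z$ and using Lemma 5(c), we see that these differences contribute at most $K\alpha$ to $Y_n(\mathscr D)$. The differences $f-f_s$ contribute at most $4\alpha$. Therefore
$$Y_n(\mathscr D)\le Kd\sqrt{a_0}+K(s+1)\alpha.$$

Lemma 5(b) gives $Ed^2\le n^{-1/2}(1+16R)$. By Markov's inequality and Lemma 5(d), each of the events $\{d^2\le8Ed^2\}$ and $\{Y_n(\mathscr D)\ge R-4n^{-1/4}\sqrt R\}$ has probability at least $7/8$. Their intersection meets the event in (4), so
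$$R\le4n^{-1/4}\sqrt R+K\sqrt{\alpha(1+R)}+K(s+1)\alpha.$$
Hence $\limsup_nR\le K(s+1)\sqrt\alpha$. Since $\alpha$ is arbitrary, Lemma 6(a) applies. □

**PROOF OF THEOREM 2.** Lemma 6(b) gives (I) ⇒ (II). Assume (II), with $C\ge1$.

If $f,g\in\mathscr F$ lie in one translate of $n^{-1/2}B_{n,1}+\lambda B_{n,2}$, then, since $|f-g|\le2$,
$$M_{n,2}(f-g)^2\le4n^{-1/2}+2\lambda M_{n,2}(f-g).$$
When $\|f-g\|>2\lambda$, the probability of this inequality tends to zero. Applying this to the pairs of a finite separated set gives $H(2\lambda,\mathscr F)\le C\lambda^{-p}$.

Now fix $1<\kappa<2/p$ and $s$ with $\kappa^s>2$. For $0\le i\le s$ let $\lambda_i=n^{-\kappa^i/4}$ and $a_i=C\lambda_i^{-p}$, and let $a_{s+1}=n$. Then $a_0=o(\sqrt n)$, and $\lambda_i\sqrt{a_{i+1}}\to0$ for each $i\le s$. So (II), used with $\alpha/2$, implies (4). □

**PROOF OF THEOREM 3.** (a) Let $\mathscr F$ be a Donsker class. It is covered by finitely many translates of each $\mathscr F_\delta$, so (1) gives the first condition. The second follows from Lemma 6(b), since $B_{n,2}\subset B_{n,1}$.

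Conversely, given $\alpha$, choose $A$ so that $\log N_{n,1}(\alpha n^{-1/2},\mathscr F)\le A\sqrt n$ with probability at least $3/4$ for large $n$. Take $s=1$, $a_0=\alpha\sqrt n$ and $a_1=A\sqrt n$. Since $J_{a_1}\le\sqrt A\,n^{1/4}M_{n,2}$, the first condition gives (4).

(b) Put $\theta=1-1/r$. We may assume $r\le2$ and $\alpha<1$. Splitting $f$ at the level $(n/a)^{1/r}M_{n,r}(f)$ shows that
$$J_a(f)\le2\sqrt n\,(a/n)^\theta M_{n,r}(f).$$
For $a_1=\sqrt n\,e^{b\sqrt{\log n}}$ this reads $J_{a_1}\le2e^{4b^2}n^{1/(2r)}M_{n,r}$. So the two conditions imply (4), with $s=1$ and $a_0=\alpha\sqrt n$.

Conversely, let $\mathscr F$ be a Donsker class. Lemma 6(b), with $\lambda$ of order $n^{-1/2}$, gives the second condition. For the first, take $\lambda=\alpha n^{-1/(2r)}/2$. Since $n^{1/(2r)}=\sqrt n\,e^{-2b\sqrt{\log n}}$, we have $h(\lambda)=o(\sqrt n)$. As $B_{n,2}\subset B_{n,r}$, it remains to cover $(\alpha^2/16)n^{-1/2}B_{n,1}$ by $e^{o(\sqrt n)}$ translates of $\lambda B_{n,r}$.

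To do so, round each value toward zero to a multiple of $t=(\log n)^2$. This produces at most $(2n+1)^{\sqrt n/t}=e^{o(\sqrt n)}$ vectors on the sample. The rounding error has $M_{n,r}$ norm at most
$$\big(\alpha^2n^{-1/2}/16\big)^{1/r}t^\theta\le(\alpha/4)n^{-1/(2r)}t^\theta,$$
and $t^\theta\to1$. □

## 4. Examples

Theorem 12 of T adds $k$ classes of spikes, each of which contributes about $1/k$ to the empirical process. Our classes $\mathscr F$ are built in the same way. The *union* of the same $k$ classes is harmless for the CLT, but it is easier to cover than their sum. We enlarge the union until it is harder to cover, while keeping the CLT.

Let $D(\lambda,\mathscr E,\nu)$ be the supremum of the cardinalities of the subsets of $\mathscr E$ whose mutual distances exceed $\lambda$. Then $D(2\lambda,\cdot)\le N(\lambda,\cdot)\le D(\lambda,\cdot)$. Call $\mathscr E$ *two-valued* if there is a function $\tau\ge0$ with $f(x)\in\{0,\tau(x)\}$ for all $f\in\mathscr E$ and $x\in S$. For any class $\mathscr E$ and integer $L\ge1$, let
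$$\mathscr E[L]=\Big\{L\sum_{0\le i<L}2^if_i;\ f_i\in\mathscr E\Big\}.$$

**LEMMA 8.** *If $\mathscr E$ is two-valued and $\nu$ is a lattice seminorm, then $N(L\lambda/2,\mathscr E[L],\nu)\ge D(\lambda,\mathscr E,\nu)^L$.*

**PROOF.** Uniqueness of binary expansions gives $|\sum2^i(f_i-f'_i)|\ge\max_i|f_i-f'_i|$ pointwise. Hence $D(L\lambda,\mathscr E[L],\nu)\ge D(\lambda,\mathscr E,\nu)^L$. □

A *block* $(A,m,\tau)$ consists of a set $A$ divided into finitely many cells of equal probability, an integer $m\ge1$, and a number $0<\tau\le1$. Its *spikes* are the functions $\tau1_I$, where $I$ is a union of at most $m$ cells.

For distinct cells, the events that they receive at least $l$ sample points are negatively correlated. Indeed, given that one cell receives $j$ points, the count in the other is binomial with $n-j$ trials. So the number $\xi$ of cells of $A$ that receive at least $l$ points has variance at most $E\xi$, and
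$$\Pr\{\xi<E\xi/2\}\le4/E\xi.\tag{5}$$

**LEMMA 9.** (a) *If $\sum_j\tau_j^2m_jP(A_j)<\infty$, the spikes of all the blocks $(A_j,m_j,\tau_j)$ form a Donsker class.*

(b) *If $P(A)=4m/n$ and $A$ has at least $4m$ cells, then $X_1,\dots,X_n$ visit at least $m$ cells of $A$ with probability at least $1-2/m$.*

**PROOF.** For a cell $c$ let $\zeta_c=\sum_{i\le n}\varepsilon_i1_c(X_i)$. A spike $u$ of block $j$ satisfies
$$\Big|\sum_{i\le n}\varepsilon_iu(X_i)\Big|^2\le\tau_j^2m_j\sum_{c\subset A_j}\zeta_c^2.$$
So the spikes of the blocks $j>l$ form a class with $R_n^2\le\sum_{j>l}\tau_j^2m_jP(A_j)$. Lemma 5(a) gives (a).

In (b), each cell has probability $q\le1/n$ and is visited with probability at least $nq/2$. The expected number of visited cells is at least $2m$, and (5) applies. □

**PROOF OF THEOREM 1.**

*Step 1. The classes.* We construct disjoint blocks, whose cells are points, in generations $g=1,2,\dots$. For generation $g$ put $k=2^g$. Take an integer $b=b_g$, large in terms of $g$ and of the earlier generations, and put $n_g=b^{4k}$. The generation has $k$ blocks, the $i$th of which has
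$$m=b^{2k+i},\qquad\tau=\frac1{kb^i},\qquad\operatorname{card}A=bm,\qquad P(A)=\frac{4m}{n_g}.$$
Thus $\tau m=\sqrt{n_g}/k$. For large $b$ the generation has probability at most $2^{-g}$. One extra point carries any remaining mass.

Number all the blocks consecutively as $(A_j,m_j,\tau_j)$, $j\ge1$, and let $\tau=\sum_j\tau_j1_{A_j}$. With $k$ and $b$ those of the generation of $j$, set
$$\sigma_j=\|\tau_j1_{A_j}\|=\frac2{k\sqrt{m_j}},\qquad\rho_j=\frac{\sigma_j}{\sqrt b}.$$
Within a generation $\sigma_{j+1}=\rho_j$. So we can arrange that $\sigma_{j+1}\le\rho_j\le\sigma_j/2$ for all $j$.

Choose a maximal family of $m_j$-element subsets $I$ of $A_j$ whose pairwise symmetric differences have at least $m_j$ elements. Let $U_j$ consist of $0$ and the corresponding functions $\tau_j1_I$. Elements of $U_j$ have norm at most $\rho_j$, and distinct elements are at distance at least $\rho_j$. By maximality, every $m_j$-element subset of $A_j$ shares more than $m_j/2$ points with a member of the family. Put
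$$l_j=\sum_{i\le j}\log_2\operatorname{card}U_i,\qquad l_0=0,\qquad t_j=1+\lfloor6l_{j-1}\rfloor.$$

We next use the standard construction of $t$-wise independent variables [see Joffe (1974)]. Embed $A_j$ in a field of characteristic 2 with at most $2\operatorname{card}A_j$ elements. Evaluate a uniform random polynomial of degree less than $t_j$, and apply a fixed nonzero linear form over $\mathbf F_2$. This gives fair bits $(\beta_x)_{x\in A_j}$, any $t_j$ of which are independent.

Let $w_j$ be the random function equal to $\tau_j\beta_x$ on $A_j$ and to $0$ elsewhere. Its set of values $W_j$ contains $0$ and has at most $(2\operatorname{card}A_j)^{t_j}$ elements. Put $l'_j=\sum_{i\le j}\log_2\operatorname{card}W_i$. Define
$$\mathscr F=\bigcup_T(U_1+\dots+U_T),\qquad\mathscr W=\bigcup_T(W_1+\dots+W_T),$$
$$\mathscr G^0=\mathscr W\cup\bigcup_jU_j,\qquad\mathscr G=\mathscr G^0[32].$$
Let $\Lambda=32\cdot2^{32}$. We take each $b_g\ge\Lambda$, so that $\mathscr G$ is a bounded class.

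*Step 2. Proof of* (i). Fix $g$ and the earlier generations, and let $b\to\infty$. For $j$ in generation $g$,
$$l_j=O(m_j\log b),\qquad t_j=O(m_jb^{-1}\log b),\qquad l'_j=O(m_jb^{-1}\log^2b).$$
So for large $b$,
$$l_j\le m_jb^{1/2},\qquad1+l'_j\le m_jb^{-1/2}.\tag{6}$$
We have $m_j\le\sigma_j^{-2}$, $bm_j\le\rho_j^{-2}$ and $bm_j\le b^{4k}$. Hence $l_j\le\rho_j^{-2+1/(4k)}$ and $l'_j\le\sigma_j^{-2+1/(4k)}$. By the hypothesis on $h$, for large $b$,
$$64\,l_j\le h(2\Lambda\rho_j),\qquad64\,l'_j\le h(2\Lambda\sigma_j).$$

Given $\lambda$, delete from each $f\in\mathscr F$ the components with $2\Lambda\rho_j\le\lambda$. This moves $f$ by at most $\lambda/\Lambda$, and leaves at most $2^{h(\lambda)/64}$ functions, among them $0$. The same holds for $\mathscr W$, with $\sigma_j$ in place of $\rho_j$. So $\mathscr G^0$ has a $\lambda/\Lambda$-net with at most $2^{h(\lambda)/32}$ elements, and $\mathscr G$ has a $\lambda$-net with at most $2^{h(\lambda)}$ elements.

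*Step 3. Proof of* (ii). Generation $g$ contributes $4/k=4\cdot2^{-g}$ to the series of Lemma 9(a). So $\bigcup U_j$ is a Donsker class. Lemma 5(c) and (6) give
$$R_n(W_j)\le K(1+l'_j)^{1/2}EM_{n,2}(\tau_j1_{A_j})\le K(1+l'_j)^{1/2}\sigma_j\le Kk^{-1}b^{-1/4}.$$
The bound is summable in $j$ if $b_g\ge2^g$. By Lemma 5(a), $\mathscr W$ and then $\mathscr G$ are Donsker classes.

Now take a sample of size $n_g$. By Lemma 9(b), with probability tending to one as $g\to\infty$, it visits at least $m_j$ points in each block of generation $g$. There is then a function $f=\sum u_j\in\mathscr F$, carried by this generation, with
$$\sum_{i\le n_g}f(X_i)\ge\sum_j\tau_jm_j/2=\sqrt{n_g}/2.$$
All such functions satisfy $\sqrt{n_g}\,Pf\le4/b_g$, and their norms tend to zero with $1/g$. Since $0\in\mathscr F$, asymptotic equicontinuity fails.

*Step 4. Proof of* (iii). Fix $\nu$, $\lambda$ and $0<\delta\le\infty$. The class $\mathscr E=\{f\in\mathscr G^0;\ \|f\|\le2\delta\}$ is two-valued. Let $D=D(\lambda,\mathscr E,\nu)$. We claim that
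$$D(16\lambda,\mathscr F_\delta,\nu)\le D^{14}.\tag{7}$$
By Lemma 8, this gives $N(16\lambda,\mathscr F_\delta,\nu)\le N(16\lambda,\mathscr E[32],\nu)$. Since $\mathscr E[32]\subset\mathscr G\cap\mathscr G_{2\Lambda\delta}$ and $\mathscr F\subset\mathscr F_\infty$, both parts of (iii) follow.

To prove (7), assume $D<\infty$, and divide $\mathscr E$ into $D$ pieces of $\nu$-diameter at most $2\lambda$. Let $a$ be the first index with $\rho_a\le\delta$. Functions in $\mathscr F_\delta$ vanish on $A_j$ for $j<a$. The class $\mathscr E$ contains $U_j$ for $j\ge a$. It also contains every sum $W_{a+1}+\dots+W_T$, because $2\sigma_{a+1}\le2\delta$.

Let $J\ge a$ be the first index with $l_J>\log_2D$. Fix $T>J$ and put $A=A_{J+1}\cup\dots\cup A_T$. Let $w=w_{J+1}+\dots+w_T$, with independent terms. Some piece of $\mathscr E$ contains $w$ with probability at least $1/D$. Let $\mu$ be the law of $w$ conditioned on this piece, and let
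$$Z=\{x\in A;\ \mu(w(x)\ne0)\notin[1/4,3/4]\}.$$

We show that $\operatorname{card}Z\le6\log_2D$. Otherwise take $s=1+\lfloor6\log_2D\rfloor$ points of $Z$. Since $s\le t_j$ for all $j>J$, the bits at these points are independent before conditioning. Under $\mu$, each of their patterns therefore has probability at most $D2^{-s}$. So their joint Shannon entropy is at least $s-\log_2D>5s/6$ bits. But each of them has entropy less than $0.82$, by the definition of $Z$. This contradicts the subadditivity of entropy.

If $w',w''$ are independent with law $\mu$, then $E|w'(x)-w''(x)|\ge3\tau(x)/8$ on $A\setminus Z$. Since $\nu$ is monotone and convex,
$$\nu(\tau1_{A\setminus Z})\le\tfrac83E\nu(w'-w'')\le6\lambda.\tag{8}$$

Consider the functions of $\mathscr F_\delta$ that vanish on the blocks after $T$. Write the component of each on $A_J$ as $u-u'$, with $u,u'\in U_J$. Classify these functions according to three data:

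- the restriction to the blocks before $J$, for which there are at most $D^2$ possibilities, by the choice of $J$;
- the pieces of $\mathscr E$ containing $u$ and $u'$, for which there are at most $D^2$;
- the restriction to $Z$, for which there are at most $3^{\operatorname{card}Z}\le D^{10}$.

Take two functions with the same data. The part of their difference on $A_J$ has seminorm at most $4\lambda$, and the rest is bounded pointwise by $2\tau1_{A\setminus Z}$. By (8), their distance is at most $16\lambda$. Every finite subset of $\mathscr F_\delta$ is covered by this argument for some $T$. This proves (7). □

For Theorem 4 we need a form of the Gilbert–Varshamov bound.

**LEMMA 10.** *Let $1\le m\le c$. A set of $c$ points has at most $(ec/m)^m$ subsets of cardinality at most $m$. Among them are at least $(ec/m)^{m/18}$ whose pairwise symmetric differences have at least $m/4$ elements.*

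**PROOF.** The first bound is standard. Let $a=\lfloor c/m\rfloor+1$, and take $m$ disjoint groups of $a-1$ points. Choosing at most one point in each group gives $a^m$ words. A maximal family of words at mutual Hamming distance at least $m/4$ has at least
$$a^m2^{-0.82m}(a-1)^{-m/4}\ge a^{m/6}$$
elements. Finally, $a^3\ge ec/m$. □

**PROOF OF THEOREM 4.** Replace $\varphi(\lambda)$ by $\inf_{\lambda\le t\le1}\varphi(t)\sqrt{t/\lambda}$. This function is nonincreasing and lies between $\min(\varphi(\sqrt\lambda),\lambda^{-1/4})$ and $\varphi(\lambda)$, so the hypotheses are preserved. Now $h(\lambda)=\varphi(\lambda)/\lambda$ satisfies
$$x\le h(\lambda/x)/h(\lambda)\le x^{3/2}\qquad(x\ge1).\tag{9}$$

*Step 1. The classes.* Let $S=[0,1]\times\{0,1\}^{\mathbf N}$, with the uniform measure. Cells depend only on the first coordinate, and $\beta_1,\beta_2,\dots$ are the other coordinates.

For generation $g$ put $k=2^g$. Choose a large integer $b=b_g$ and a perfect square $n_g$ such that
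$$\varphi(n_g^{-1/4})\ge b^{k+1},\qquad9b^kn_g^{-1/2}\le2^{-g}.\tag{10}$$
In case (a), choose $b$ first and then $n_g$. In case (b), take $b=2^d$ and $n_g=4^{d^2}$ with $d$ large; the hypothesis on $\varphi$ gives (10). We require that $b_g$ increase with $g$ and that $e^b$ exceed the number of functions built in earlier generations. Last, choose a multiple $C=C_g$ of $n_g$, large in terms of all previous choices.

The generation has blocks $(A_i,m_i,\tau_i)$, $0\le i\le k$, whose cells have probability $1/C$. They are given by
$$m_i=b^i\sqrt{n_g},\quad\tau_i=\frac1{kb^i},\quad P(A_i)=\frac{4m_i}{n_g}\qquad(1\le i\le k),$$
$$m_0=2m_k,\quad\tau_0=\tau_1,\quad P(A_0)=1/n_g.$$
By (10), the blocks of all generations can be taken disjoint. Let $U_i$ be the class of all spikes of block $i$. Put $\mathscr F^g=U_1+\dots+U_k$ and $\mathscr F=\bigcup_g\mathscr F^g$.

Let $\mathscr G^0$ be the union of all the classes $U_i$, $0\le i\le k$, of all generations, and of the classes
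$$V_q=\{2^{-q}\beta_i;\ i\le\exp h(2^{-q})\},\qquad q\ge0.$$
(Classes of the latter type appear in Theorem 13 of T.) Put $\mathscr G=\mathscr G^0[L]$, where $L$ is a universal integer chosen below. At the end we divide both $\mathscr F$ and $\mathscr G$ by $L2^L$, which does not affect (2).

By (9), the bounds $R_n(V_q)\le K2^{-q}h(2^{-q})^{1/2}$ are summable. Generation $g$ contributes at most $5/k$ to the series of Lemma 9(a). So $\mathscr G$ is a Donsker class. Lemma 9(b) shows, as before, that $\mathscr F$ is not, since $\sqrt{n_g}\,Pf\le\sqrt{n_g}\,m_0/C$ on $\mathscr F^g$.

The entropy of $\bigcup V_q$ is $O(h)$, by (9). Functions of generation $g$ have norm at most $\rho_g=(m_0/C)^{1/2}$, which we make decrease to zero. For large $C$, the first $g$ generations contain at most $e^{1/\rho_g}$ functions. So $\mathscr F$ and the class of all spikes have entropy at most $1/\lambda$, and $\mathscr G$ has entropy $O(h)$.

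*Step 2. Typical samples.* Let $\Omega_n$ be the event that any two of the $\beta_i$, $i\le\lceil e^{n/20}\rceil$, differ at more than $n/4$ sample points. Hoeffding's inequality gives $\Pr(\Omega_n)\to1$. We also define an event $\Omega_{n,g}$ for each generation.

Suppose $n\le C^{1/3}$. Call $i\in\{1,\dots,k\}$ *heavy* if $nP(A_i)\ge\sqrt b$, and *light* otherwise. Let $c_i$ be the number of sample points in $A_i$. The event $\Omega_{n,g}$ requires that:

- no cell of the generation receives two points;
- $nP(A_i)/2\le c_i\le2nP(A_i)$ for all heavy $i$;
- the light blocks together receive at most $b$ points.

The $P(A_i)$ grow geometrically. So the inequalities of Markov and Chebyshev bound the probability of failure by $C^{-1/3}+10b^{-1/2}$.

Suppose $n>C^{1/3}$. The event $\Omega_{n,g}$ now requires that, for some $l\ge1$, no cell of the generation receives more than $3l$ points, while at least $C^{1/5}$ cells of $A_0$ receive at least $l$ points. To estimate its probability, let $\xi$ be the count in one cell, and let $l$ be the largest integer with $\Pr\{\xi\ge l\}\ge C^{-3/4}$. Then $l\ge1$ for large $C$. Restarting the trials after the $(l+1)$th success gives
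$$\Pr\{\xi\ge2l+2\}\le\Pr\{\xi\ge l+1\}^2\le C^{-3/2}.$$
The expected number of cells of $A_0$ with at least $l$ points is at least $C^{1/4}/n_g\ge2C^{1/5}$. By (5), the probability of failure is at most $C^{-1/2}+2C^{-1/5}$.

We can thus arrange that $\Pr(\Omega_{n,g})\ge1-2^{-g}$ for all $n$. For fixed $g$, the law of large numbers gives $\Pr(\Omega_{n,g})\to1$. So $\Omega_n\cap\bigcap_g\Omega_{n,g}$ has probability tending to one, and we fix a sample in this event.

*Step 3. Reduction to one generation.* Fix $\lambda$ and an exponent $r$ allowed by the statement. Let $Q$ be the supremum of $\log D(\lambda,\mathscr E,M_{n,r})$ over the two-valued classes $\mathscr E\subset\mathscr G^0$. It suffices to prove
$$\log N_{n,r}(K\lambda,\mathscr F)\le KQ,\tag{11}$$
for then Lemma 8, with $L\ge2K$, gives (2). We may assume $\lambda\le1/4$.

Use $V_q$ with $4\lambda\le2^{-q}<8\lambda$. By (9) and the definition of $\Omega_n$, we get $Q\ge\min(h(\lambda),n)/K$. Also, $\mathscr F$ has at most $2^n$ traces on the sample. So it is enough to prove (11) with $K(h(\lambda)+Q)$ on the right.

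Generations with $\tau_1\le\lambda$ lie in a single ball of radius $\lambda$. If there are others, let $g$ be the last of them. Then $b\le1/\lambda\le h(\lambda)$, so the earlier generations contain at most $e^{h(\lambda)}$ functions. It remains to show that
$$\log N_{n,r}(K\lambda,\mathscr F^g)\le K(h(\lambda)+Q).\tag{12}$$

*Step 4. The case $n>C^{1/3}$.* Put $d_0=\tau_0(lm_0/n)^{1/r}$. Every $f\in\mathscr F^g$ has $M_{n,r}(f)\le3d_0$, so (12) is clear if $d_0\le4\lambda$. Otherwise apply Lemma 10 to the cells of $A_0$ that receive at least $l$ points. Since $C^{1/5}\ge m_0^2$ for large $C$, the class $U_0$ shows that $Q\ge m_0(\log C)/180$. As $\operatorname{card}\mathscr F^g\le(C+1)^{m_0}$, (12) follows.

*Step 5. The case $n\le C^{1/3}$.* The light blocks give at most $2^b\le e^{h(\lambda)}$ traces. For heavy $i$ put
$$\mu_i=\min(m_i,c_i),\qquad d_i=\tau_i(\mu_i/n)^{1/r},\qquad s_i=\mu_i\log(ec_i/\mu_i).$$
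The class $U_i$ lies in $d_iB_{n,r}$. By Lemma 10, it has at most $e^{s_i}$ traces, and $Q\ge s_i/18$ whenever $d_i>4\lambda$.

Write $x=n/n_g$, $y=\max(1,x)$, $\theta=1-1/r$ and $\gamma=n_g^{(\theta-1)/2}$. Since $2xm_i\le c_i\le8xm_i$, we have, up to universal factors,
$$s_i\asymp m_i\min(1,x)\log(ey),\qquad d_i\asymp k^{-1}\gamma\,b^{-i\theta}y^{-1/r}.\tag{13}$$

Suppose first that $b^\theta\ge2$. Let $J$ be the last heavy index with $d_J>4\lambda$. By (13), summing over heavy indices,
$$\sum_{i>J}d_i\le K\lambda,\qquad\sum_{i\le J}s_i\le Ks_J\le KQ.$$
If there is no such $J$, the sum of all the $d_i$ is at most $K\lambda$. In both cases (12) holds.

Suppose now that $b^\theta<2$. In case (a), $n\le C_g^{1/3}$ forces $g$ to be large when $n$ is large. So for $n$ large in terms of $r_0$, we must have $\theta=0$. In case (b), $\theta<1/d$. In either case $\theta\le1/2$ and $n_g^{\theta/2}\le b$. Hence $\gamma\le n_g^{-1/4}$, and (10) gives
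$$h(\gamma)=\varphi(\gamma)\,n_g^{1/2-\theta/2}\ge m_k.$$
By (13), $\sum d_i\le K\gamma y^{-1/2}$, which proves (12) when $\lambda\ge\gamma y^{-1/2}$. When $\lambda<\gamma y^{-1/2}$, (9) gives $h(\lambda)\ge m_k\sqrt y$, so
$$\sum s_i\le Km_k\log(ey)\le Kh(\lambda).$$
This proves (12) in all cases. □
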